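# Integer decomposition for stable set polytopes of claw-free graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every connected claw-free graph $G$ with stability number at least four satisfies $\chi(G)\le\max\{\omega(G)+1,\lceil\chi_f(G)\rceil\}$. Equivalently, if $P$ is the stable set polytope of such a graph, then an integer vector in $kP$ is a sum of $k$ integer vectors in $P$ whenever it satisfies all clique inequalities strictly. For line graphs the bound is the Goldberg–Seymour theorem, which our proof uses together with the structure theorem of Chudnovsky and Seymour.

It follows that the chromatic number of a connected claw-free graph with stability number at least four can be determined in polynomial time up to an error of one. The number four is best possible: for stability number three, the chromatic number can exceed the bound by a constant factor.

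**Keywords:** integer decomposition, claw-free graph, stable set polytope, fractional chromatic number, totally unimodular, edge colouring.

## 1 Introduction

This paper is concerned with the question how much is lost when a fractional colouring is replaced by a colouring. Gijswijt [8] found a common explanation for two cases in which rounding up is the only loss: proper circular arc graphs [17] and line graphs of nearly bipartite multigraphs [5]. Both classes consist of *claw-free* graphs, in which no vertex has three pairwise nonadjacent neighbours. We ask how much of the integer decomposition property survives in claw-free graphs in general.

Let $\chi$, $\chi_f$, $\omega$ and $\alpha$ denote the chromatic, fractional chromatic, clique and stability number. We say that $G$ *rounds up* if $\chi(G)=\lceil\chi_f(G)\rceil$. The line graph of the Petersen graph does not round up. However, the Goldberg–Seymour conjecture, proved by Chen, Jing and Zang [1], states that every line graph $G$ of a multigraph satisfies

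$$\chi(G)\le\max\{\omega(G)+1,\ \lceil\chi_f(G)\rceil\}. \tag{1}$$

We prove (1) for all connected claw-free graphs with $\alpha\ge4$, and for their induced subgraphs.

The closest earlier result is due to King and Reed [13]. Extending a theorem of Kahn [11], they proved $\chi\le(1+o(1))\chi_f$ for quasi-line graphs, in which every neighbourhood is a union of two cliques. They also announced this asymptotic bound for claw-free graphs with $\alpha\ge4$. From their work we take the idea of replacing a piece of the graph by a piece of a line graph, guided by the number of colours that its two ends have in common. They round this number, which causes an error. We show that its possible fractional values form an interval with integer endpoints, and that every integer in this interval is attained by a colouring. The replacement can then be made without loss. Most of the work concerns the pieces that are not quasi-line.

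In Section 2 we state the structure theorem and describe the replacement. Section 3 contains some tools from matching theory. In Sections 4 and 5 we treat the pieces with two ends and with one end. In Section 6 we prove (1). Section 7 gives applications and shows that the condition $\alpha\ge4$ cannot be relaxed.

## 2 Strips

Throughout, $k$ is a nonnegative integer, and cliques may be empty. Two vertex sets are *complete* (*anticomplete*) to each other if all (no) pairs between them are adjacent. A set $T$ *dominates* $W$ if every vertex of $W$ has a neighbour in $T$. A clique $K$ is *simplicial* if, for each $v\in K$, the neighbours of $v$ outside $K$ form a clique. A graph is *cobipartite* if its vertex set is a union of two cliques.

A *fractional $k$-colouring* assigns nonnegative rational weights of total $k$ to the stable sets, including the empty set, so that each vertex is covered with weight exactly one. It exists if and only if $k\ge\chi_f(G)$. For suitable $N$, it corresponds to a $kN$-colouring of the graph in which every vertex is replaced by a clique of size $N$. Applying an inequality to this colouring and dividing by $N$ will be called *scaling*. By König's theorem, the maximum number of disjoint nonadjacent pairs between two cliques is multiplied by exactly $N$ under this replacement.

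We use the following three results. Multigraphs have no loops.

* **Edmonds [4].** A multigraph is fractionally $k$-edge-colourable if and only if all degrees are at most $k$ and every set of $2j+1$ vertices spans at most $jk$ edges. This also holds for rational $k$ and rational multiplicities.
* **Gijswijt [8].** Suppose that the vertices of a graph lie on a circle, and that two are adjacent exactly when some arc from a given family contains both. Then the graph rounds up. So does the line graph of a *nearly bipartite* multigraph, that is, one that becomes bipartite on deleting a vertex.
* **Chen, Jing and Zang [1].** A fractionally $k$-edge-colourable multigraph with maximum degree at most $k-1$ is $k$-edge-colourable.

A *strip* is a graph $S$ with one or two designated cliques, its *ends*. A *composition* of disjoint strips is formed by assigning every end to a *node*, the two ends of a strip to distinct nodes, and making the union of the ends at each node a clique.

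A *fuzzy circular interval graph* is given by a map $\varphi$ from the vertices to a circle, and a finite family of closed arcs that covers the image, no two arcs having a common endpoint. Vertices $u,v$ are nonadjacent if no arc contains both $\varphi(u)$ and $\varphi(v)$. They are adjacent if some arc contains both and $\{\varphi(u),\varphi(v)\}$ is not its pair of endpoints. Otherwise their adjacency is arbitrary. *Fuzzy linear interval graphs* are defined in the same way on a line.

**Structure theorem** (Chudnovsky and Seymour [3]). *An induced subgraph of a connected claw-free graph with $\alpha\ge4$ is a fuzzy circular interval graph, or a composition of strips $S$ of the following types. Types* (a)–(d) *have two ends $X,Y$, which are disjoint except in* (a)*. Types* (e)–(h) *have one end $K$.*

**(a)** *$S$ is a single vertex, which belongs to both ends.*

**(b)** *$S$ is a fuzzy linear interval graph, $X$ consists of the vertices to the left of some point, and $Y$ of those to the right of some point.*

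**(c)** *$S$ is claw-free, $X$ and $Y$ are simplicial, and the remaining vertices form a clique $Z$.*

**(d)** *Take the line graph of a multigraph whose edges are of the forms $a_0a_i$, $a_ib_j$ and $b_jb_0$, with $i,j\in\{1,2\}$. Let $X$, $Z$ and $Y$ be these three sets of edges. To obtain $S$, add a clique $U$ complete to $X\cup Z$ and anticomplete to $Y$, and a clique $U'$ complete to $Y\cup Z$ and anticomplete to $X$. Adjacency between $U$ and $U'$ is arbitrary.*

**(e)** *$S$ is a fuzzy circular interval graph.*

**(f)** *$S$ is claw-free, $K$ is simplicial, and $S-K$ is cobipartite.*

**(g)** *Take the line graph of a multigraph on $h_1,\dots,h_6$, and let $K$ be the set of edges at $h_6$. To obtain $S$, add a clique $U$ anticomplete to $K$ and complete to the rest. If all edges at $h_4$ and $h_5$ are of the forms $h_3h_4$, $h_4h_5$, $h_5h_1$, then adjacency between the edges $h_3h_4$ and the edges $h_5h_1$ may be chosen arbitrarily.*

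**(h)** *$S$ is partitioned into cliques $K_1,K_2,A_0,A_1,A_2,R$, with $K=K_1\cup K_2$. For each vertex of $K_i$, the neighbours outside $K$ form the clique $A_0\cup A_i$. Moreover, $\alpha(S-K)\le2$ and $A_0\cup A_1$ is simplicial in $S-K$.*

This is Theorem 7.2 of [3] with some information discarded. The icosahedral and antiprismatic outcomes of that theorem have $\alpha\le3$, as do unions of three cliques. Its strips, with their marker vertices deleted, fall under our types as follows.

| Class in [3] | $\mathcal Z_1$ | $\mathcal Z_2$–$\mathcal Z_4$ | $\mathcal Z_5$ | $\mathcal Z_6$ | $\mathcal Z_7$ | $\mathcal Z_8$ | $\mathcal Z_9$–$\mathcal Z_{15}$ |
|---|---|---|---|---|---|---|---|
| Type | (b) | (c) | (d) | (e) | (g) | (h) | (f) |

Each member of $\mathcal Z_9,\dots,\mathcal Z_{15}$ is a union of three cliques, one of which contains the marker. This gives (f). A vertex in both ends of a strip has no neighbour in the strip outside the ends, and is split off as a strip of type (a). Finally, all types are closed under deleting vertices, so the statement passes to induced subgraphs.

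The *overlap* of a colouring of a strip with ends $X,Y$ is the number of colours occurring on both $X$ and $Y$. For a fractional colouring, it is the weight of the stable sets meeting both. We call the strip *integral* if, for every $k$ and every fractional $k$-colouring with overlap $w$, there are $k$-colourings with overlaps $\lfloor w\rfloor$ and $\lceil w\rceil$.

**Proposition 1.** *Let a fractionally $k$-colourable composition contain an integral strip $S$ with disjoint ends $X,Y$ at nodes $a,b$. Let $l$ and $u$ be the least and greatest overlap of a $k$-colouring of $S$. Replace $S$ by the line graph of the multigraph on $a,b$ and two new vertices $z,z'$ with*

$$l\text{ edges }ab,\qquad |X|-l\text{ edges }az,\qquad |Y|-u\text{ edges }zb,\qquad u-l\text{ edges }bz', \tag{2}$$

*taking the edges at $a$ and at $b$ as its ends. Then the new composition is fractionally $k$-colourable. If it is $k$-colourable, so is the old one.*

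*Proof.* The rest of the composition interacts with a strip only through the sets of colours on its ends. Up to renaming colours, these sets are determined by their sizes and the overlap. The new ends again have sizes $|X|$ and $|Y|$.

By integrality, the overlap $w$ of a fractional $k$-colouring of $S$ lies in $[l,u]$. We realize it in (2) by letting the edges $az$ and $bz'$ share colours of weight $w-l$. The total weight used is $|X|+|Y|-w\le k$.

Conversely, the overlap of a colouring of (2) is an integer in $[l,u]$. By convexity it is the overlap of a fractional $k$-colouring of $S$, and hence of a $k$-colouring. $\square$

Nothing outside $S$ is recoloured in this proof, so the other vertices may carry rational multiplicities.

Disjoint cliques $A,B$ form a *homogeneous pair* if every other vertex is complete or anticomplete to $A$, and likewise to $B$. Suppose that $A\cup B$ is not a clique, and let $\Omega$ be a largest clique in it. To *reduce* the pair is to delete all edges between $A$ and $B$ that do not lie in $\Omega$. The following is due to King and Reed [14]; see also [2].

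**Proposition 2.** *A colouring of the reduced graph can be turned into a colouring of the original graph by permuting the colours within $A$ and within $B$. Reduction preserves claw-freeness.*

*Proof.* At most $|A|+|B|-|\Omega|$ colours occur on both $A$ and $B$. By König's theorem, the original graph has this many disjoint nonadjacent pairs in $A\cup B$, and we place the common colours on such pairs.

A claw in the reduced graph cannot have two vertices in $A$, since its other two leaves would then lie in $B$. The same holds with $A$ and $B$ interchanged. So a new claw has exactly one leaf in each of $A$ and $B$. Replacing these by a pair that was originally nonadjacent gives a claw in the original graph. $\square$

Fractional colourings remain valid when edges are deleted. So we may reduce pairs when proving that a graph rounds up. The same applies to integrality, if each of $A,B$ lies within one end or avoids both.

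A *chain* is a claw-free strip partitioned into cliques $L_1,\dots,L_m$, where $m\ge2$, the ends are $L_1$ and $L_m$, and $L_i$ is anticomplete to $L_j$ for $|i-j|>1$.

**Proposition 3.** *Fuzzy circular interval graphs round up. Strips of type* (b) *and chains are integral.*

*Proof.* The first statement is known (see [6, 13]), and we recall the argument. The vertices at the two endpoints of an arc form a homogeneous pair. If it is not a clique, reduce it and move the vertices outside $\Omega$ slightly out of the arc, adding a very short arc around each endpoint. This removes the fuzziness, and the theorem from [8] applies.

In the same way, we may assume that a strip of type (b) is ordered so that its maximal cliques are intervals, with $X$ initial and $Y$ final. Given a fractional $k$-colouring with overlap $w$, let $y_v$ be the weight of the stable sets that contain $v$ and meet $X$. Then $y(Y)=w$, and

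$$\mathbf 0\le y\le\mathbf 1,\qquad y(X)=|X|,\qquad \lfloor w\rfloor\le y(Y)\le\lceil w\rceil,\qquad |Q|-k+|X|\le y(Q)\le|X|$$

for all maximal cliques $Q$. This system has an interval matrix, which is totally unimodular. So $y$ is a convex combination of integer solutions, among which both $\lfloor w\rfloor$ and $\lceil w\rceil$ occur as $y(Y)$. An integer solution splits the strip into two interval graphs, colourable with $|X|$ and $k-|X|$ colours. The resulting overlap is $y(Y)$.

Now consider a chain. For $v\in L_i$, let $N^-(v)$ and $N^+(v)$ be its neighbourhoods in $L_{i-1}$ and $L_{i+1}$. Claw-freeness gives, for $v,v'\in L_i$,

$$N^-(v)\subseteq N^-(v')\quad\text{or}\quad N^+(v)\subseteq N^+(v'). \tag{3}$$

Suppose that $L_i\cup L_{i+1}$ contains an induced 4-cycle. Extend it to a maximal pair $A\subseteq L_i$, $B\subseteq L_{i+1}$ such that every vertex has both a neighbour and a non-neighbour in the opposite set, $N^-$ is constant on $A$, and $N^+$ is constant on $B$. The 4-cycle itself has these properties by (3).

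Let $v\in L_i$ have a neighbour and a non-neighbour in $B$. Then there are $a,a'\in A$ with $N^+(v)\not\subseteq N^+(a)$ and $N^+(a')\not\subseteq N^+(v)$. By (3), $N^-(a')\subseteq N^-(v)\subseteq N^-(a)$, so $v\in A$ by maximality. The same holds on the other side. Hence $(A,B)$ is homogeneous, and reducing it deletes an edge.

We may therefore assume that there are no such 4-cycles. In each $L_i$, the sets $N^-(v)$ are then nested, and so are the sets $N^+(v)$. By (3), we can order $L_i$ so that $N^-$ decreases and $N^+$ increases. All maximal cliques are now intervals, and the previous argument applies. $\square$

## 3 Matchings

The next proof uses the odd cycle argument of Fulkerson, Hoffman and McAndrew [7].

**Proposition 4.** *A graph $G$ with $\alpha(G)\le2$ and a nonempty simplicial clique $K$ rounds up.*

*Proof.* Let $G$ have $n$ vertices, and let $F$ be its complement. Colourings and fractional colourings with $k$ colours correspond to matchings and fractional matchings of size at least $n-k$ in $F$. Take a maximum fractional matching consisting of disjoint edges of weight $1$ and odd cycles of weight $\frac12$, with as few cycles as possible. No edge of $F$ joins two of the cycles, since their union would have a perfect matching.

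For $v\in K$, the neighbours of $v$ in $G-K$ form a clique of $G$, and so do its non-neighbours. Thus $F-K$ is bipartite, and each of the cycles contains some $v\in K$. A second cycle would lie in the $G$-neighbourhood of $v$, which is bipartite in $F$. So there is at most one cycle, and rounding loses at most $\frac12$. As $n-k$ is an integer, this suffices. $\square$

Note that every nonempty cobipartite graph satisfies the hypothesis. The six-vertex case of the next proposition is known; see [18].

**Proposition 5.** *If a multigraph has at most six vertices, or has three vertices meeting all edges, then its line graph rounds up.*

*Proof.* In the second case, call the three vertices *centres*. Edmonds' inequality for $2j+1$ vertices including at most $j$ centres follows from the degree inequalities. So in both cases only degrees, triangles and 5-sets matter, and in the second case we consider only 5-sets containing all centres.

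Take a fractional $k$-edge-colouring. The case $k\le2$ is immediate, so let $k\ge3$. A matching $T$ of positive weight meets every tight inequality with equality. Hence deleting $T$ leaves a multigraph satisfying the inequalities for $k-1$, unless $T$ has no edge in some 5-set spanning exactly $2k-1$ edges.

If there is a 5-set $W$ spanning $2k-1$ edges, choose $T$ with two edges in $W$. This is possible as $2k-1>k$. Suppose that $T$ has no edge in another such set $W'$. Then $|W\setminus W'|\ge2$, which is impossible on six vertices. In the second case it means that $W\cap W'$ is the set of centres. Summing the degrees of the centres gives $4k-2\le3k$, a contradiction. The result follows by induction on $k$. $\square$

**Proposition 6.** *Let $X,Y$ be disjoint cliques in a $k$-coloured graph $S$. For $W\subseteq X\cup Y$, let $d(W)$ be the number of colours whose class in $S-X-Y$ dominates $W$; thus $d(\emptyset)=k$. Put*

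$$\lambda:=\max_{W\subseteq X\cup Y}\ \bigl(|W|+d(W)-k\bigr).$$

*The overlap is at least $\lambda$. If it is larger, we can lower it by exactly one by recolouring vertices of $X\cup Y$. This can be done so that every vertex whose colour was unique in $X\cup Y$ still has a unique colour there.*

*Proof.* Join each vertex of $X\cup Y$ to the colours that do not occur on its neighbours in $S-X-Y$. By Hall's theorem, a maximum matching in this bipartite graph has size $|X\cup Y|-\lambda$. Choosing one vertex of each colour used on $X\cup Y$ gives a matching whose size is $|X\cup Y|$ minus the overlap.

If this matching is not maximum, take an augmenting path. It runs from a vertex with a non-unique colour to a colour not used on $X\cup Y$. Starting from the last vertex on the path with a non-unique colour, give each vertex the colour that follows it on the path. $\square$

If $S-X-Y$ is a clique, then $\lambda$ does not depend on the colouring. By scaling, it is then also a lower bound on the overlap of fractional $k$-colourings.

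For the rest of this section, let $G$ be a graph with a simplicial clique $K$ such that $\alpha(G-K)\le2$. Let $H$ be the complement of $G-K$, and put $\mu:=\max\{0,|V(H)|-k\}$. For $v\in K$, let $N_v$ be the set of neighbours of $v$ outside $K$; it is stable in $H$. The *parts* of a matching $M$ of $H$ are its edges and the single vertices that it leaves uncovered. For $W\subseteq K$, let $d_M(W)$ be the number of parts that dominate $W$ in $G$.

**Proposition 7.** *$G$ is $k$-colourable if and only if $H$ has a matching $M$ of size $\mu$ such that*

$$|W|+d_M(W)\le k\qquad\text{for all nonempty }W\subseteq K. \tag{4}$$

*Proof.* The $k$-colourings of $G-K$ correspond to matchings of size at least $\mu$, and (4) is Hall's condition for extending the colouring to $K$. The two ends of an edge of $H$ have no common neighbour in $K$. So removing an edge from $M$ does not increase $d_M(W)$. $\square$

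Suppose further that $G$ is claw-free and $H$ is bipartite. Let $I$ be the set of isolated vertices of $H$, and let $B,C$ be a bipartition of $H-I$. Write $B_v:=N_v\cap B$ and $C_v:=N_v\cap C$. Since no vertex of $N_v$ is the centre of a claw, we have the following, where $b\in B$ and $c\in C$:

$$\text{if }bc\in E(H)\text{ is disjoint from }N_v,\text{ then }\ B_v\subseteq N_H(c),\quad C_v\subseteq N_H(b),\quad N_v\cap I=\emptyset. \tag{5}$$

Call $v\in K$ *full* if $N_v$ meets every edge of $H$. Let $G^0$ be obtained by deleting all edges between $I$ and $K$. It has the same stable sets of size three as $G$, so it is claw-free, and $K$ is still simplicial.

**Proposition 8.** *Suppose that $N_v\setminus I\in\{B,C\}$ for every full vertex $v$. For a nonempty set $W$ of full vertices, $d_M(W)$ is the same for all matchings $M$ of size $\mu$. If (4) holds for these sets and $G^0$ is $k$-colourable, then $G$ is $k$-colourable.*

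*Proof.* The contribution of $I$ to $d_M(W)$ does not depend on $M$. For a set of full vertices, the other parts contribute $|B|$ or $|C|$ if only one kind of full vertex occurs in it, and $\mu$ if both kinds occur. If $W$ contains a vertex that is not full, then by (5) $d_M(W)$ is the same in $G$ and $G^0$. Now apply Proposition 7. $\square$

## 4 Strips with two ends

Consider a strip of type (c). The *trace* of a vertex of $X\cup Y$ is its neighbourhood in $Z$. Let $x\in X$ and $y\in Y$.

* If $x$ and $y$ are adjacent, their traces are equal, since both ends are simplicial.
* If they are nonadjacent, their traces are disjoint or have union $Z$, since the strip is claw-free.

By the first fact, the vertices with empty trace can be split off as a separate strip between the same two nodes. This strip is a chain with $m=2$. It remains to treat the following case.

**Proposition 9.** *A strip $S$ of type* (c) *in which all traces are nonempty is integral.*

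*Proof.* Fix a fractional $k$-colouring with overlap $w$. By Proposition 6 and the remark following it, it suffices to find a $k$-colouring with overlap at least $w$.

Put $\tau:=k-|X|-|Y|+w\ge0$ and $t:=\lceil\tau\rceil$. Let $G$ be obtained from $S$ by adding a clique $D$ of size $t$, complete to $X\cup Y$ and anticomplete to $Z$. The desired colouring exists if and only if $G$ is $k$-colourable. We know that there is a fractional $k$-colouring when $D$ is given total multiplicity $\tau$.

Call a set $P\ne Z$ *shared* if it is the trace of a vertex in $X$ and of a vertex in $Y$. Any two such vertices are adjacent. Every other trace is disjoint from $P$ or contains $Z\setminus P$. We claim that, up to interchanging $X$ and $Y$, one of the following holds.

1. $\alpha(S)\le2$.
2. There is no shared set, or there is a shared set $P$ such that all traces in $Y$ are $P$ or $Z$.
3. There is a shared set, and every shared set $P$ is disjoint from all traces other than $P$ and $Z$.

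Indeed, suppose that 2 and 3 fail. Then some trace $Q\notin\{P,Z\}$, say of a vertex in $X$, meets a shared set $P$. No trace in $Y$ is disjoint from $P$, since it would be a nonempty proper subset of $Q$. As 2 fails, $Y$ also has a trace outside $\{P,Z\}$, which meets $P$. By the same argument, no trace in $X$ is disjoint from $P$. So every trace equals $P$, or meets $P$ and contains $Z\setminus P$. Hence any two traces meet. Nonadjacent vertices $x,y$ therefore dominate $Z$, and 1 holds.

*Case 1.* Colourings with $k$ colours correspond to matchings of size at least $s:=|V(S)|-k$ in the complement of $S$. One exists by Proposition 4. The overlap of a matching is the number of covered vertices of $X\cup Y$ minus its size.

Let $\rho$ be the largest number of vertices of $X\cup Y$ covered by a matching. Fractional matchings cover no more. Indeed, each odd cycle of a half-integral extreme solution contains a vertex of $Z$, and can be replaced by a matching that misses only this vertex. Hence $\rho\ge s+w$.

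Start with a maximum matching between $X$ and $Y$. Its overlap is at least $w$ by König's theorem. As long as fewer than $\rho$ vertices of $X\cup Y$ are covered, switch along an alternating path that increases this number. The size grows by at most one, so the overlap does not decrease. If the final size is at least $s$, we are done. Otherwise augment to size $s$, which gives overlap $\rho-s\ge w$.

*Case 2.* The graph $G$ is claw-free and $K:=X\cup D$ is simplicial. Use the notation of Section 3, with $B=Y\setminus I$ and $C=Z\setminus I$. Let $X''$ be the set of vertices of $X$ with trace $P$, or the empty set if there is no shared set. Put $X':=X\setminus X''$. Then $X'$ is anticomplete to $B$, while $X''\cup D$ is complete to $B$ and anticomplete to $C$. So Proposition 8 applies.

By scaling, the inequalities (4) for sets of full vertices hold with $\tau$ in place of $|D|$. Their other terms are integers, so they also hold with $t$.

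The graph $G^0$ consists of the chain $(X',C\cup I,B)$ and the clique $X''\cup D$, which is complete to both ends and anticomplete to the middle. The chain has a fractional $k$-colouring with overlap at least $\tau+|X|+|B|-k$. By Proposition 3, it has a $k$-colouring with overlap at least $t+|X|+|B|-k$. So $G^0$, and hence $G$, is $k$-colourable.

*Case 3.* Let $X^*\subseteq X$ and $Y^*\subseteq Y$ be the vertices with trace $Z$. Let $X_1\subseteq X$ and $Y_2\subseteq Y$ be the vertices whose trace is neither shared nor $Z$. Let $Z_1$ and $Z_2$ be the respective unions of their traces. These unions avoid every shared set, and are therefore also disjoint from each other. The pairs $(X_1,Z_1)$ and $(Y_2,Z_2)$ are homogeneous. So we may assume that the edges across them lie in single cliques $\Omega_1$ and $\Omega_2$.

If we make $X^*$ complete to $Y^*$, then $G$ becomes the line graph of a multigraph. It has three centres $\xi,\eta,\zeta$, corresponding to the cliques $X\cup D$, $Y\cup D$ and $Z\cup X^*\cup Y^*$, which meet all edges. Its other vertices are leaves, or correspond to $\Omega_1$, to $\Omega_2$, or to a shared set together with the vertices having that trace.

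Let $\nu$ be the maximum number of disjoint nonadjacent pairs between $X^*$ and $Y^*$ in $G$. Each such pair is a maximal stable set. If $p\in[0,\nu]$ colours are spent on these pairs, it remains to edge-colour the multigraph with $k-p$ colours, after lowering the multiplicities of $\xi\zeta$ and $\eta\zeta$ by $p$.

Write $\theta$ for the multiplicity of $\xi\eta$, and consider Edmonds' inequalities as conditions on $(p,\theta)$. The degrees of $\xi$ and $\eta$ give $\theta\le k-|X|$ and $\theta\le k-|Y|$. The other degrees give integer bounds on $p$, and the 5-sets containing the centres give integer upper bounds on $\theta$. The only remaining inequalities that involve $p$ or $\theta$ come from the triangles $\xi\eta\zeta$ and $\xi\eta v$, where $v$ is not a centre:

$$\theta-p\le c_1:=k-|X^*|-|Y^*|,\qquad \theta+p\le c_2:=k-\max_v\,\bigl(e(\xi,v)+e(\eta,v)\bigr).$$

Here $e$ denotes multiplicity. The system has a solution with $\theta=\tau$. Hence $\theta=t$ satisfies all bounds on $\theta$, and

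$$c_1+c_2\ge(k-|X|)+(k-|Y|)\ge2t.$$

Let $p_0\le p\le p_1$ be the integer bounds on $p$. The solution with $\theta=\tau$ also gives $t-c_1\le p_1$ and $p_0\le c_2-t$. So $[p_0,p_1]\cap[t-c_1,c_2-t]$ contains an integer $p$. For this $p$, Proposition 5 provides the edge colouring. $\square$

**Proposition 10.** *Strips of type* (d) *are integral.*

*Proof.* Fix a fractional $k$-colouring with overlap $w$. Let $X_i$ be the set of edges $a_0a_i$, and $Y_j$ the set of edges $b_jb_0$. Write $\deg_Z$ for degrees with respect to the edge set $Z$. Let $\nu$ be the maximum number of disjoint nonadjacent pairs between $U$ and $U'$.

We first find a colouring with overlap at least $w$. If $q$ colours occur on both $U$ and $U'$, then $k':=k-|U|-|U'|+q$ colours occur on neither. These include all colours on $Z$ and all colours counted in the overlap. The number of vertices of $X$ that receive them is at most

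$$f(q):=\min\Bigl\{k',\ \sum_{i=1}^2\min\{|X_i|,\,k'-\deg_Z(a_i)\}\Bigr\}.$$

The other vertices of $X$ use the $|U'|-q$ colours that occur on $U'$ but not on $U$. Define $g(q)$ similarly for $Y$. We obtain the conditions

$$0\le q\le\nu,\qquad \deg_Z\le k',\qquad f(q)\ge|X|-|U'|+q,\qquad g(q)\ge|Y|-|U|+q.$$

By scaling, they have a rational solution $q$ with $w\le\min\{f(q),g(q)\}$. Both $f$ and $g$ are minima of affine functions with slopes $0$, $1$ or $2$ and integer constant terms. So the largest solution $q$ is an integer, and it still satisfies $w\le\min\{f(q),g(q)\}$.

For this $q$, choose $f(q)$ edges of $X$ and $g(q)$ edges of $Y$ so that, together with $Z$, all degrees are at most $k'$. Add $k'-\max\{f(q),g(q)\}$ edges $a_0b_0$. The resulting multigraph is bipartite, and hence $k'$-edge-colourable. Such a colouring has overlap $\min\{f(q),g(q)\}$ on the chosen edges of $X$ and $Y$. By the conditions above, it extends to a $k$-colouring of $S$.

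Next we lower the overlap. Stable sets of $S-X-Y$ have size at most two, and there are three kinds of nonadjacent pairs: $\{a_1b_1,a_2b_2\}$, $\{a_1b_2,a_2b_1\}$, and pairs between $U$ and $U'$. Describe a colouring of $S-X-Y$ by the numbers $m=(m_1,m_2,m_3)$ of colour classes of each kind. The restrictions are integer bounds on each $m_i$, and

$$m_1+m_2+m_3\ge\sigma:=\max\{0,|Z\cup U\cup U'|-k\}.$$

Let $h_m(W):=|W|+d(W)-k$ and $\lambda(m):=\max_W h_m(W)$, as in Proposition 6. Since $X$ is anticomplete to $Y$, the colouring extends to $S$ exactly when $h_m(W)\le0$ for all $W\subseteq X$ and all $W\subseteq Y$. In that case we call $m$ *feasible*.

The function $h_m(W)$ is affine in $m$. The coefficient of $m_i$ is $1$ if a pair of kind $i$ dominates $W$ but neither of its members does, and is $0$ otherwise. So lowering $m$ to the plane $m_1+m_2+m_3=\sigma$ preserves feasibility and does not increase $\lambda$. On this plane, $h_m(W)$ is an integer constant minus

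* $m_1$, if $W$ meets both ends and lies in some $X_i\cup Y_i$;
* $m_2$, if $W$ meets both ends and lies in some $X_i\cup Y_{3-i}$;
* $m_3$, if $W$ lies in one end and meets both of its parts;
* $0$, otherwise.

The feasible region $\Pi$ in the plane is thus given by integer bounds on the coordinates. On $\Pi$ we have $\lambda(m)=\max\{c_0,c_1-m_1,c_2-m_2\}$, with integers $c_i$ and $c_0\ge0$; a term may be absent.

The function $h_m$ is supermodular. Take a set of the first kind and a set of the second kind. Their union is of the last kind, and their intersection lies in one end. Hence $(c_1-m_1)+(c_2-m_2)\le c_0$ on $\Pi$.

By scaling, some rational $m\in\Pi$ has $\lambda(m)\le w$. By symmetry we may assume that $c_2-m_2\le c_0$. Round each coordinate up or down, preserving the sum and rounding $m_1$ up. This gives an integer point $m^*\in\Pi$ with $\lambda(m^*)\le\lfloor w\rfloor$.

Start from the colouring with overlap at least $w$, and let $m^0$ be its vector. By Proposition 6, all overlaps down to $\lambda(m^0)$ are attained. We can move from $m^0$ to $m^*$ through feasible integer points, first by steps $-e_i$ and then by steps $e_i-e_j$. Each step changes $\lambda$ by at most one, and each value of $\lambda$ on the way is attained as an overlap. So both $\lceil w\rceil$ and $\lfloor w\rfloor$ are attained. $\square$

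## 5 Strips with one end

**Theorem 1.** *Let $G$ be a claw-free graph with a simplicial clique $K$ such that $G-K$ is cobipartite. Then $G$ rounds up.*

*Proof.* Suppose that $G$ is fractionally $k$-colourable but not $k$-colourable. Choose $G$, $K$ and $k$ so that $G$ has as few vertices as possible, and then as few edges as possible. We use the notation of Section 3.

Every $N_v$ is nonempty, since otherwise $v$ has degree at most $k-1$ and a colouring of $G-v$ extends. If all vertices of $K$ were full, we would have $\alpha(G)\le2$, contrary to Proposition 4. Applying (5) to a vertex that is not full shows that $H-I$ is connected. Its only stable vertex covers are therefore $B$ and $C$, and Proposition 8 applies. By scaling, (4) holds for sets of full vertices. Minimality now gives $G=G^0$, that is, $I$ is anticomplete to $K$.

Call $v\in K$ *left* if $C_v=\emptyset$, *right* if $B_v=\emptyset$, and *two-sided* otherwise. We use two consequences of (5).

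**(i)** If $v$ is left, $b\in B_v$ and $b'\in B\setminus B_v$, then $N_H(b')\subseteq N_H(b)$.

**(ii)** If two edges form an induced matching in $H$, then each $N_v$ meets both or neither.

Suppose that no vertex is two-sided. Delete the edges between the left and the right vertices. This gives a chain whose four cliques are the left vertices, $B\cup I$, $C$ and the right vertices. It has a fractional $k$-colouring with overlap zero. By Proposition 3, it has a $k$-colouring with overlap zero, which is a colouring of $G$. So there is a two-sided vertex.

A two-sided vertex $v$ is not full. Let $L_B\subseteq B$ and $L_C\subseteq C$ consist of the ends of the edges of $H$ that avoid $N_v$. Put $D_B:=B\setminus(B_v\cup L_B)$ and $D_C:=C\setminus(C_v\cup L_C)$. Every edge of $H$ joins consecutive sets in the sequence

$$D_B,\quad C_v,\quad L_B,\quad L_C,\quad B_v,\quad D_C. \tag{6}$$

The four middle sets are nonempty. By (5), $H$ contains all edges between $C_v$ and $L_B$, and all edges between $L_C$ and $B_v$. Every edge at $D_B$ forms an induced matching with every edge at $B_v$. The same holds for $D_C$ and $C_v$.

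We claim that, up to interchanging $B$ and $C$, one of the following holds.

1. There is a two-sided $v$ such that $N_u\in\{N_v,B,C\}$ for all $u\in K$.
2. For every $u\in K$ that is not full, $B_u$ is anticomplete to $C\setminus C_u$ in $G$.
3. There are partitions $B=B_1\cup B_2$ and $C=C_1\cup C_2$ into nonempty sets such that the edges of $G$ between $B$ and $C$ are exactly the pairs between $B_2$ and $C_2$. Every two-sided $v$ has $N_v=B_2\cup C_2$.

Suppose first that $D_B$ and $D_C$ are both nonempty for some $v$. The edges at $B_v\cup C_v$ span $H-I$, so by (ii) every $N_u$ meets all of them. The edges at $B_v$ form a connected bipartite graph, of which $N_u$ contains exactly one side: $B_v$ or $C\setminus C_v$. Likewise, it contains exactly one of the sides $C_v$ and $B\setminus B_v$. The set $(B\setminus B_v)\cup(C\setminus C_v)$ is not stable in $H$. So 1 holds.

Suppose next that $D_B\ne\emptyset=D_C$ for some $v$, and let $u\in K$. By (ii), $N_u$ meets all or none of the edges at $D_B\cup B_v$.

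* If it meets none, then $B_u\subseteq L_B$. Applying (5) to an edge at $D_B$ gives $C_u=\emptyset$. Applying it to the edges at $B_v$ shows that $B_u$ is complete to $L_C$ in $H$, and hence to all of $C$.
* If it meets all and $u$ is left, then $D_B\cup B_v\subseteq B_u$. By (i), also $L_B\subseteq B_u$. So $u$ is full.
* If it meets all and $u$ is two-sided, then $L_C\subseteq C_u$ or $C_u\subseteq C_v$. In both cases $B_u$ avoids $L_B$. Every vertex of $C\setminus C_u$ has an $H$-neighbour in $L_B$, so by (5) it is complete to $B_u$ in $H$.

The condition in 2 is void for right vertices. So 2 holds.

Finally, suppose that $D_B=D_C=\emptyset$ for every two-sided $v$. Let $\Gamma$ be the bipartite graph of the edges of $G$ between $B$ and $C$. For each two-sided $v$, the set $N_v$ spans a complete bipartite component of $\Gamma$, so $v$ satisfies the condition in 2. If $\Gamma$ has only one component with an edge, then 3 holds. Otherwise, suppose that a left vertex $u$ violates 2. Then $B_u\ne B$, and some $b\in B_u$ has a $\Gamma$-neighbour. By (i), every $\Gamma$-neighbour of a vertex in $B_u$ is $\Gamma$-adjacent to all of $B\setminus B_u$. So all edges of $\Gamma$ lie in one component, a contradiction. This proves the claim.

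*Case 1.* Let $m_1,\dots,m_5$ be the numbers of edges of a matching between consecutive sets in (6). Let $\nu_1,\nu_3,\nu_5$ be the matching numbers of the first, third and fifth of these bipartite graphs. The other two are complete. So a nonnegative integer vector $m$ comes from a matching of size $\mu$ exactly when $\sum_i m_i=\mu$, $m_i\le\nu_i$ for odd $i$, and

$$m_1+m_2\le|C_v|,\quad m_2+m_3\le|L_B|,\quad m_3+m_4\le|L_C|,\quad m_4+m_5\le|B_v|.$$

Suppose that $W$ contains a two-sided vertex. Then $d_M(W)=|B_v|+m_1+m_2$ if $W$ also contains left vertices but no right ones. It is $|C_v|+m_4+m_5$ in the opposite case, and $\mu-m_3$ if $W$ contains both. In all other cases $d_M(W)$ is constant. Thus, including (4), we have a system with an interval matrix and an integer right-hand side. It is feasible by scaling. So it has an integer solution, and $G$ is $k$-colourable.

*Case 2.* Let $F$ be the set of full left vertices. The vertices of $F$ have the same closed neighbourhood, and so do those of $I$. The only nonadjacent pairs in $B\cup I\cup F$ lie between $I$ and $F$, and they are maximal stable sets. If $|B\cup I\cup F|>k$, these pairs have total weight at least one in the fractional colouring. Deleting one such pair then leaves a fractionally $(k-1)$-colourable graph, and minimality gives a $k$-colouring of $G$.

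So $|B\cup I\cup F|\le k$. Let $G'$ be obtained by making $I$ complete to $F$. This changes (4) only for sets $W\subseteq F$, for which it becomes $|W|+|B|+|I|\le k$. Applying Proposition 7 after scaling, we see that $G'$ is fractionally $k$-colourable.

By condition 2, $B\cup I$ is simplicial in $G'-F$. So $G'-F$ is a strip of type (c), with ends $K\setminus F$ and $B\cup I$. The graph $G'$ is a composition on two nodes of this strip and $|F|$ strips of type (a). Split off the vertices with empty trace. By Propositions 3 and 9, we can apply Proposition 1 to both resulting strips. We obtain the line graph of a multigraph that becomes a forest on deleting one node. It rounds up by [8]. Hence $G'$, and therefore $G$, is $k$-colourable.

*Case 3.* By (i), every left vertex $u$ has $B_u\subseteq B_1$ or $B_u\supseteq B_1$. We first show that the set $K_0$ of left vertices with $B_u\subseteq B_1$ is empty.

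Suppose not. Let $F$ be the set of the other left vertices, and put $X:=K\setminus(K_0\cup F)$ and $Y:=B_2\cup I$. Outside $K_0\cup B_1$, the vertices of $K_0$ have neighbourhood $X\cup F$, and those of $B_1$ have neighbourhood $Y\cup F$. Let $\Omega$ be a largest clique in $K_0\cup B_1$.

By minimality, $G-K_0$ is $k$-colourable. So $G-K_0-B_1$ has a $k$-colouring with at most $k-|B_1|$ colours on $Y\cup F$. Choose one for which the overlap $o$ of $X$ and $Y$ is least. We show that

$$o\le k-|F|-|\Omega|. \tag{7}$$

A stable set of $G$ can do at most one of the following: meet $F$, meet $\Omega$, or meet both $X$ and $Y$. So the overlap of the fractional colouring satisfies (7), and hence so does the number $\lambda$ of Proposition 6 for $G[X\cup C\cup Y]$.

If (7) fails, we can thus lower the overlap by one in this subgraph. Before doing so, the number of colours missing from $X\cup Y\cup F$ is at least

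$$|B_1|-|X|+o>|B_1|+|K_0|-|\Omega|\ge0,$$

where we used $|K|\le k$. Afterwards, we colour $F$, which is anticomplete to $C$, as follows. A vertex that shared its colour with some $y\in Y$ receives the new colour of $y$. By Proposition 6, this colour does not occur on $X$. The other vertices of $F$ receive distinct colours missing from $X\cup Y$. There are enough of these, since there was a spare colour. The number of colours on $Y\cup F$ is unchanged, which contradicts the choice of $o$. This proves (7).

At least $|K_0|$ colours are now available for $K_0$, and at least $|B_1|$ for $B_1$. By (7), at least $|\Omega|$ are available for one or the other. So we can choose $|K_0|$ colours for $K_0$ and $|B_1|$ colours for $B_1$ with at most $|K_0|+|B_1|-|\Omega|$ in common. By König's theorem, the colouring extends to $G$, a contradiction. Hence $K_0=\emptyset$.

So every left vertex is complete to $B_1$, and by symmetry every right vertex is complete to $C_1$. The left vertices that are not full form a homogeneous pair with $B_2$, and similarly on the right. After reducing these pairs, the neighbourhoods in $B_2$ of the left vertices are nested, as are the neighbourhoods in $C_2$ of the right vertices. We colour the reduced graph by Proposition 7.

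Let $\beta$ and $\gamma$ be the numbers of edges of $M$ at $B_2$ and at $C_2$. For integers satisfying

$$0\le\beta\le|B_2|,\quad 0\le\gamma\le|C_2|,\quad \beta+\gamma\le\mu,\quad \mu-\beta\le|B_1|,\quad \mu-\gamma\le|C_1|, \tag{8}$$

there is such a matching of size $\mu$, and we may prescribe which vertices of $B_2$ and $C_2$ it covers.

For $W\subseteq K$, let $B'$ be the set of vertices of $B_2$ adjacent to all left vertices of $W$. Define $C'\subseteq C_2$ similarly. Let $\beta'$ and $\gamma'$ count the edges of $M$ at $B'$ and $C'$. Then $d_M(W)$ is constant if $W$ contains only one kind of vertex, and otherwise is as follows.

| Kinds of vertices in $W$ | $d_M(W)$ |
|---|---|
| left and two-sided | $\lvert B'\rvert+\gamma$ |
| right and two-sided | $\lvert C'\rvert+\beta$ |
| left and right | $\mu-\beta-\gamma+\beta'+\gamma'$ |
| all three | $\beta'+\gamma'$ |

We always have $\beta'\ge\max\{0,\beta-|B_2\setminus B'|\}$. Since the sets $B'$ are nested, one choice of covered vertices gives equality for all $W$. The same holds for $\gamma'$. With these values substituted, (4) and (8) become integer bounds on $\beta$, $\gamma$ and $\beta+\gamma$. This system is totally unimodular, and it is feasible by scaling. So $G$ is $k$-colourable, which is the final contradiction. $\square$

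**Proposition 11.** *Strips of types* (g) *and* (h) *round up.*

*Proof.* Let $S$ be fractionally $k$-colourable. First let it have type (g), and put $k':=k-|U|$ and $s:=\max\{0,|K|-|U|\}$. It suffices to colour $S-U-K$ together with $s$ vertices of $K$, using $k'$ colours. The rest of $K$ can then take the colours of $U$. The stable sets avoiding $U$ give a fractional solution of this problem, in which the edges $h_6h_i$ have rational multiplicities $x_i$ with sum $s$.

If the exceptional adjacencies occur, the edges $h_3h_4$, $h_4h_5$, $h_5h_1$ form a strip of type (b). We replace it by (2), for $k'$ colours. So in every case we have a multigraph on at most six vertices.

Consider the polytope of all admissible $x$ with sum $s$; note that $s\le k'$. By Edmonds' theorem, it is given by this equation, integer bounds on the coordinates, and the triangle inequalities $x_i+x_j+e(h_i,h_j)\le k'$. Suppose that two of the latter, for $\{i,j\}$ and $\{j,l\}$, are tight. Adding them gives

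$$(x_i+x_j+x_l)+\bigl(x_j+e(h_i,h_j)+e(h_j,h_l)\bigr)=2k'.$$

Both terms are at most $k'$, so $x_j$ is an integer. Hence the tight pairs among the non-integer coordinates are disjoint. A non-integer point can therefore be perturbed by $\pm\varepsilon(e_i-e_j)$, where $\{i,j\}$ is such a pair, or any two non-integer coordinates if there is none. So the polytope has an integer point, and Proposition 5 completes the colouring.

Now let $S$ have type (h), and apply Proposition 7. Every edge of $H$ joins $A_1$ to $A_2$ or has exactly one end in $R$. The number $d_M(W)$ is constant unless $W$ meets both $K_1$ and $K_2$. In that case it is $|A_0|$ plus the number of edges of $M$ between $A_1$ and $A_2$.

Let $\rho$ be the matching number of the bipartite graph formed by the edges at $R$. By scaling, (4) holds for any matching of size $\mu$ with at most $\max\{0,\mu-\rho\}$ edges between $A_1$ and $A_2$. By Proposition 4, $H$ has a matching of size $\mu$. Start with $\min\{\rho,\mu\}$ disjoint edges at $R$ and augment to size $\mu$. Covered vertices stay covered, so we obtain a matching as required. $\square$

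## 6 The chromatic number

**Theorem 2.** *Let $G$ be an induced subgraph of a connected claw-free graph with stability number at least four. Then*

$$\chi(G)\le\max\{\omega(G)+1,\ \lceil\chi_f(G)\rceil\}.$$

*Proof.* Let $k$ be the right-hand side. By the structure theorem and Proposition 3, we may assume that $G$ is a composition of strips of types (a)–(h).

A strip with one end $K$ is $k$-colourable by Proposition 3, Theorem 1 or Proposition 11. After renaming colours, its colouring agrees with any given colouring of the clique $K$. We may therefore delete its vertices outside $K$, and regard $K$ as a set of pendant edges at its node.

Split off the vertices with empty trace from the strips of type (c). By Propositions 3, 9 and 10, all strips with two disjoint ends are then integral. Replace each of them as in Proposition 1. We obtain the line graph of a fractionally $k$-edge-colourable multigraph, and it suffices to edge-colour this multigraph with $k$ colours.

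Every node has degree at most $\omega(G)\le k-1$. So only the vertices $z$ in (2) can have degree $k$. We finish by showing that a fractionally $k$-edge-colourable multigraph is $k$-edge-colourable if its vertices of degree $k$ are pairwise nonadjacent and have at most two neighbours each.

We use induction on the number of such vertices. If there are none, this is the theorem of Chen, Jing and Zang. Otherwise, let $z$ have degree $k$. Its neighbours have smaller degree, so there are exactly two of them, $a$ and $b$. By Edmonds' inequality for $\{a,z,b\}$, there is no edge $ab$.

Contract $\{a,z,b\}$ to one vertex, whose degree is at most $2(k-1)-k<k$. Every matching of positive weight covers $z$, and so has at most one other edge at $\{a,b\}$. The contracted multigraph is therefore fractionally $k$-edge-colourable, and by induction it is $k$-edge-colourable.

The coloured edges at $a$ and at $b$ use disjoint sets of colours $P_a$ and $P_b$. We have $|P_a|\le k-e(a,z)=e(b,z)$, and likewise $|P_b|\le e(a,z)$. Partition the $k$ colours into a set of size $e(b,z)$ containing $P_a$ and a set of size $e(a,z)$ containing $P_b$. Use the first on the edges $bz$ and the second on the edges $az$. $\square$

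## 7 Applications

### 7.1 Integer decomposition

Let $P$ be the stable set polytope of a connected claw-free graph with $\alpha\ge4$, and let $x\in kP$ be an integer vector. Replacing each vertex $v$ by a clique of size $x_v$ gives a graph to which Theorem 2 applies. Hence $x$ is always a sum of $k+1$ integer vectors in $P$. It is a sum of $k$ such vectors if $x(Q)<k$ for every clique $Q$. In particular, this holds for every integer vector in the interior of $kP$.

The class of graphs in Theorem 1 is also closed under this replacement. So their stable set polytopes have the integer decomposition property.

### 7.2 Computing the chromatic number

A maximum weight stable set in a claw-free graph can be found in polynomial time [15, 16]. Hence $\chi_f$ can be computed in polynomial time by the ellipsoid method [9]. For connected claw-free graphs with $\alpha\ge4$, Theorem 2 leaves only the two values $\lceil\chi_f\rceil$ and $\lceil\chi_f\rceil+1$ for $\chi$. It determines $\chi$ exactly whenever $\chi_f>\omega$. Deciding between the two values in general is NP-hard, already for line graphs [10].

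### 7.3 A local bound

Let $\omega(v)$ be the size of a largest clique containing $v$. King [12] conjectured that every graph satisfies

$$\chi\le\max_v\left\lceil\tfrac12\bigl(\deg(v)+1+\omega(v)\bigr)\right\rceil .$$

This has been proved for quasi-line graphs and for claw-free graphs that are a union of three cliques (see [14]). The right-hand side is at least $\chi_f$ by a theorem of McDiarmid (see [14, Theorem 1.3]). In a connected graph that is not complete it is also at least $\omega+1$, since some vertex of a largest clique has a neighbour outside that clique. So Theorem 2 gives the conjectured bound for all connected claw-free graphs with $\alpha\ge4$.

### 7.4 Small stability number

Inequality (1) also holds for every connected claw-free graph with a nonempty simplicial clique $K$, whatever its stability number. Indeed, adding a long path whose first vertex is complete to $K$ gives a connected claw-free graph with $\alpha\ge4$.

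Without such a hypothesis, (1) fails for $\alpha=3$. Start with the complement of $m$ disjoint 5-cycles. It has $\alpha=2$, $\omega=2m$, $\chi_f=5m/2$ and $\chi=3m$, and it can be partitioned into three cliques $Q_1,Q_2,Q_3$. Add pairwise nonadjacent vertices $v_1,v_2,v_3$, where $v_i$ is anticomplete to $Q_i$ and complete to the other two cliques. The only stable set of size three is $\{v_1,v_2,v_3\}$, and its vertices have no common neighbour. The graph is thus connected and claw-free with $\alpha=3$. It has $\chi\ge3m$, whereas $\omega\le2m+1$ and $\chi_f\le5m/2+1$.
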